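# Doubly Logarithmic Sample Complexity of the Linear Quadratic Regulator under Stationary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) show that single-sample actor-critic (AC) solves the linear quadratic regulator (LQR) with $\mathcal O(\epsilon^{-2.5})$ samples, each drawn from the stationary distribution of the current policy. Later work reaches order $1/\epsilon$ in related models. We study how far any learner can improve these bounds under stationary sampling. If the closed-loop spectral radius must stay below a fixed $\rho<1$, then $\Omega((1-\rho)^{2d-1}/\epsilon)$ samples are necessary in state dimension $d\ge2$, and fully actuated systems attain this bound. If the gains need only be bounded and stabilizing, the polynomial barrier disappears. Every controllable system with $d\ge4$ and at least two independent inputs can then be solved with $\mathcal O(\log\log(1/\epsilon))$ samples, and this is optimal. In contrast, systems with one input or at most two states require $\Omega(\log(1/\epsilon))$ samples.

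## 1 Introduction

| Reference | Setting | Sample complexity |
|---|---|---|
| Chen et al. (2023) | Stationary, fixed margin | $\mathcal O(\epsilon^{-2.5})$ |
| Chen, Duan, and Zhao (2024) | Stationary, fixed margin | $\mathcal O(\epsilon^{-2})$ |
| Ju, Kotsalis, and Lan (2022) | One trajectory | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| This paper | Stationary, fixed margin, $d\ge2$ | $\Omega((1-\rho)^{2d-1}\epsilon^{-1})$ |
| This paper | Stationary, stabilizing gains, one input or $d\le2$ | $\tilde\Theta(\log\epsilon^{-1})$ |
| This paper | Stationary, stabilizing gains, $\operatorname{rank}B\ge2$, $d\ge4$ | $\Theta(\log\log\epsilon^{-1})$ |

*Table 1: Samples needed to find an $\epsilon$-optimal LQR policy.*

LQR is the standard benchmark for reinforcement learning on continuous spaces, and algorithms are usually ranked by the exponent of $1/\epsilon$ in their sample complexity. Such a ranking is meaningful only when we know what the sampling model permits.

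Chen et al. (2023) let the learner change its gain after every sample and draw each state from the stationary distribution of the current gain. They assume that all gains are bounded and have a uniform stability margin. Stationary sampling is presented there as an analytical convenience. Chen, Duan, and Zhao (2024) keep this model and regard the step from stability to a uniform margin as no loss of generality. Neither work gives a lower bound. We therefore ask: *how many stationary samples does the best learner need, if it uses only bounded stabilizing gains?*

The natural guess is $1/\epsilon$, because the noise is Gaussian and the cost is locally quadratic. This guess is correct under a fixed margin. Without one, it is too large by up to two exponentials (Table 1).

### 1.1 Main Contribution

- We construct a learner that uses $\mathcal O(\log\log(1/\epsilon))$ samples, and we prove a matching lower bound. Its gains are bounded and stabilizing, and the noise levels are fixed.

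- We prove that $\Omega(\log(1/\epsilon))$ samples are necessary with one input or at most two states. This is tight up to a factor $\log\log(1/\epsilon)$. For generic systems, the two results cover all dimensions except three states with two inputs.

- Under the margin assumption of Chen et al. (2023), we show that the exponent $2.5$ can be reduced to $1$ and no further. We also find the largest possible benefit of a small margin.

- Technically, the upper bound uses a lightly damped oscillator that tolerates model errors, together with a low-pass filter built from a second input. The logarithmic lower bound uses a Harnack inequality for stationary covariances, which rules out this mechanism.

### 1.2 Related Work

**RL algorithms for LQR.** Fazel et al. (2018) proved global convergence of policy gradient, and Yang et al. (2019) analyzed double-loop AC. Bounds of order $\tilde{\mathcal O}(1/\epsilon)$ are known for certainty equivalence (Mania, Tu, and Recht 2019), multi-sample AC (Zhou and Lu 2023; Ju, Kotsalis, and Lan 2022), and stochastic policy gradient (Li and Xie 2026).

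**Lower bounds.** Wagenmaker, Simchowitz, and Jamieson (2021) and Lee et al. (2023) prove bounds of order $1/\epsilon$ for trajectory data under an input budget. Tsiamis et al. (2022) use integrator chains to construct hard systems. These results do not cover stationary sampling, where the distribution of the state itself carries information.

**Identification near instability.** Nearly unstable and unstable dynamics are known to be easier to estimate (Chan and Wei 1987; Simchowitz et al. 2018; Faradonbeh, Tewari, and Michailidis 2018). Tuning a system toward its stability boundary is also an old idea (Moreau and Sontag 2003), and it underlies our near-logarithmic upper bound. Repeated amplification of the current estimation error goes back to Schalkwijk and Kailath (1966); see Pedram and Tanaka (2020) for its use in identification. Our oscillator exploits the gap between real and complex stability radii (Hinrichsen and Pritchard 1986). We know of no earlier doubly logarithmic bound for LQR.

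**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\rho(\cdot)$ for the spectral radius. Coordinates are numbered from $0$, with basis vectors $e_i$, and $N$ is an upper shift matrix. Positive constants $c,C$ and implied constants depend only on the problem class, never on $\epsilon$, $\rho$, or the accuracy parameter $r$. The relation $\asymp$ means equality up to constant factors, in the semidefinite order for matrices. Integrals use normalized arc length on the unit circle. For a random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$.

## 2 Preliminaries

### 2.1 The Linear Quadratic Regulator Problem

Let $\theta=[A\ B]\in\mathbb R^{d\times(d+k)}$. Under a gain $K$,
$$u=-Kx+\sigma\zeta,\qquad x'=Ax+Bu+\nu, \tag{1}$$
where $\zeta\sim\mathcal N(0,I_k)$ and $\nu\sim\mathcal N(0,D_0)$ are independent, $\sigma>0$, and $D_0\succ0$. If $L=A-BK$ is stable, the stationary state distribution is $\mathcal N(0,D_K)$, where
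$$D_K=D_\sigma+LD_KL^\top,\qquad D_\sigma=D_0+\sigma^2BB^\top .$$
Parseval's identity gives
$$\ell^\top D_K\ell=\int\|\ell^\top(zI-L)^{-1}D_\sigma^{1/2}\|^2 . \tag{2}$$

The cost $J(K)$ is the stationary mean of $x^\top Qx+u^\top Ru$, with $Q,R\succ0$, and is infinite for unstable gains. Its minimizer is $K^*=K^*(\theta)$. A gain is $\epsilon$-optimal if $J(K)-J(K^*)\le\epsilon$.

**Lemma 1.** *Every stabilizable system with $B\ne0$ has a neighborhood on which the following hold.*

*(a) The gain $K^*(\hat\theta)$ is $C\|\hat\theta-\theta\|^2$-optimal for $\theta$.*

*(b) If one gain is $\epsilon$-optimal for both $(A,B)$ and $(A+\tau I,B)$, then $|\tau|\le C\sqrt\epsilon$.*

### 2.2 Stationary Sampling

The learner knows $Q,R,D_0,\sigma$ and a class $\Theta$ containing $\theta$. In each step it chooses a gain with $\|K\|\le\bar K$, possibly at random and based on all earlier data. It then observes a fresh triple $(x,u,x')$ from (1) with $x\sim\mathcal N(0,D_K)$. This is the sample used by Chen et al. (2023), since the learner can generate the cost and the next action itself. An unstable gain returns a symbol $\perp$.

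For $\rho\in(0,1]$, a run *succeeds* if its output is $\epsilon$-optimal and every queried gain is stabilizing with $\rho(A-BK)\le\rho$. Let $T_\rho(\epsilon)$ be the least number of samples with which some learner succeeds with probability at least $3/4$ for every $\theta\in\Theta$. The case $\rho=1$ requires stability alone.

**Lemma 2.** *Draw $T\ge d+k+2$ samples under each of several stabilizing gains. Let $\tilde\theta$ be the pooled least-squares regression of $x'$ on $(x,u)$. If the covariance of $(x,u)$ under one of these gains dominates $\lambda\xi\xi^\top$, then*
$$\mathbb E\|(\tilde\theta-\theta)\xi\|^2\le C/(T\lambda).$$

## 3 Resonant Probing

Suppose a stabilizing gain $K_0$ is known. While estimating $\theta$, we replace $A$ by $A-BK_0$ and $u$ by $u+K_0x$, so that $A$ is stable. Negating $x'$ turns a sample from $\theta$ into a sample from $-\theta$. Hence every experiment below can also be run on $-\theta$.

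**Confidence sets.** For an estimate $\hat\theta=[\hat A\ \hat B]$, put
$$H(s)=((1+s)I-\hat A)^{-1}\hat B,\qquad \Xi(s)=\begin{pmatrix}H(s)\\ I_k\end{pmatrix}.$$
A subscript on a function denotes a Taylor coefficient at $s=0$. For small $r>0$, define
$$r_i=r^{(5/3)^{d-2-i}}\quad(0\le i\le d-2),\qquad r_i=r\quad(i>d-2).$$
Let $\mathcal B_0(\hat\theta,r)$ consist of all $\Delta$ with $\|\Delta\|\le r$ for which there is a real scalar polynomial $f$, of degree at most $d-3$, such that
$$M:=\Delta\Xi-fH\quad\text{satisfies}\quad\|M_i\|\le r_i,\quad\text{and}\quad\|\Delta\Xi_i\|\le r_{i+1}\qquad(0\le i\le d-3). \tag{3}$$
The term $fH$ only reparameterizes frequency, so it need not be known as accurately as $M$. The set
$$\mathcal B(\hat\theta,r)=\mathcal B_0(\hat\theta,r)\cap\mathcal B_0(-\hat\theta,r)$$
is compact, convex, and symmetric.

**Probes.** For a *level* $j\in\{0,\dots,d-3\}$, set
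$$h=r_j^{1/100},\qquad\eta=h^{59},\qquad\omega=h^{49},\qquad\gamma=h^{47}.$$
Then $r_{j+1}=h^{60}$, $r_{j+2}\le h^{36}$, and $h\le\varsigma:=r^{1/60}$. The target closed loop is
$$\Lambda=\operatorname{diag}\big((1-\eta)I_{j+2}+N-\omega^2e_{j+1}e_j^\top,\ \ 1-\gamma,\ \ Z\big).$$
Coordinates $j$ and $j+1$ form an oscillator with frequency $\omega$ and damping $\eta$. Coordinate $j+2$ is a low-pass filter.

A *design* consists of $U\in\mathbb R^{k\times d}$ and a stable matrix $Z$ of size $d-j-3$. Following Bhattacharyya and de Souza (1982), we solve $\hat AS+\hat BU=S\Lambda$ for $S$ and query $K=-US^{-1}$. Write
$$u_i=Ue_i,\qquad \xi=\begin{pmatrix}S\\U\end{pmatrix}e_j,\qquad w^\top=e_{j+2}^\top S^{-1},\qquad \bar x=S^{-1}x .$$

**Proposition 3** (Designs). *Let $\theta_0$ be controllable, with $A_0$ stable, $d\ge3$, and $\operatorname{rank}B_0\ge2$. Each level has a finite family of designs with the following properties for $\hat\theta$ near $\theta_0$ and small $r$. The matrices $S$ and $S^{-1}$ are bounded, the vectors $u_0$ span $\mathbb R^k$, and every $X\in\mathbb R^{d\times k}$ satisfies*
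$$\operatorname{dist}(X,\mathbb RH_0)\le C\max_{\rm designs}|w^\top Xu_0|+C\gamma\|X\|. \tag{4}$$

**Proposition 4** (One probe). *Let $\Delta=\theta-\hat\theta\in\mathcal B_0(\hat\theta,r)$, with $r$ small. Each of these probes satisfies:*

*(i) $\rho(A-BK)\le1-\eta/4$;*

*(ii) the covariance of $(x,u)$ dominates $ch^{-137}\xi\xi^\top$;*

*(iii) $\|\gamma\bar x_{j+2}-(w^\top\Delta\xi)\bar x_j\|_2\le C\varsigma^2r_j\|\bar x_j\|_2$.*

Part (iii) is the source of the speedup. The model error leaks the oscillation into the filter. One stationary value of the filter is an average of this leak over about $1/\gamma$ time steps.

**Algorithm 1: Resonant Probing for LQR**

1. Fix a small constant $r$. Compute $\hat\theta$ from a constant number of samples under $K_0$, and select designs for both signs.
2. **While** $r>c\sqrt\epsilon$, repeat Lines 3–5.
3. For each sign, level, and design, draw $d+k+2$ samples. Compute their least-squares estimate $\tilde\theta$. From the first sample, compute $\hat\mu=\gamma\bar x_{j+2}/\bar x_j$.
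4. Find the $V\in\mathcal B(\hat\theta,r)$ of least Frobenius norm such that every probe satisfies
$$|w^\top V\xi-\hat\mu|\le\varsigma r_j,\qquad\|(\hat\theta+V-\tilde\theta)\xi\|\le\varsigma r_{j+1}. \tag{5}$$
5. Set $\hat\theta\leftarrow\hat\theta+V$ and $r\leftarrow r^{1+\alpha}$, where $\alpha=(3/5)^{d-2}/120$.
6. **Return** the optimal gain of the estimated system, in the original coordinates.

For the negative sign, $\hat\theta$, $V$, and $x'$ are negated in Line 3 and in (5). The algorithm stops and fails if (5) is infeasible or $\hat\theta$ leaves the neighborhood in Proposition 3.

## 4 Main Theory

**Assumption 5.** *The class $\Theta$ is compact with nonempty interior. Its members are controllable and are all stabilized by a known gain $K_0$. The constant $\bar K$ is sufficiently large.*

For example, $\Theta$ may be a small closed ball around any controllable system. The lower bounds hold for every fixed $\bar K$. All statements concern sufficiently small $\epsilon$.

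**Theorem 6.** *Under Assumption 5,*
$$T_1(\epsilon)\ge\frac{\log\log(1/\epsilon)}{\log(4d+1)}-C .$$
*If $\operatorname{rank}B\ge2$ and $d+\operatorname{rank}B\ge6$ throughout $\Theta$, then*
$$T_\rho(\epsilon)\asymp\log\log(1/\epsilon)\qquad\text{for all }1-\epsilon^{C}\le\rho\le1 .$$

The rank condition covers all systems with $d\ge4$ and two independent inputs, as well as fully actuated systems with $d=3$. Some such condition is necessary.

**Theorem 7.** *Under Assumption 5,*
$$T_1(\epsilon)\le C\log(1/\epsilon)\log\log(1/\epsilon).$$
*If $k=1$ or $d\le2$, every learner using $T$ samples has worst-case success probability at most $C^{T+1}\epsilon^{1/4}$. In particular, $T_1(\epsilon)\ge c\log(1/\epsilon)$.*

We next impose the uniform margin of Chen et al. (2023).

**Theorem 8.** *Under Assumption 5, for $\rho<1$ and $\epsilon\le c(1-\rho)^2$,*
$$T_\rho(\epsilon)\ge c\,(1-\rho)^{\max\{2,\,2d-1\}}/\epsilon .$$
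*If $k=d\ge2$ and $B$ is invertible throughout $\Theta$, this bound is tight whenever $1-\rho\le c$ and $\epsilon\le(1-\rho)^{4d-1}$.*

Least squares under $K_0$ uses $\mathcal O(1/\epsilon)$ samples, by Lemmas 1 and 2. So the optimal exponent is exactly $1$ for any fixed margin that $K_0$ satisfies.

**Proof Sketch:**

1. *Improve the estimate.* Proposition 4 makes the true error feasible in (5). Any feasible correction shrinks every radius in (3) by a factor $C\varsigma$. A constant number of samples therefore replaces $r$ by $r^{1+\alpha}$.

2. *Bound the information in one sample.* Under margin $\eta$, the information about a shift $A+\tau I$ is polynomial in $1/\eta$. This gives the lower bound in Theorem 8. A learner cannot aim much closer to the stability boundary than its current uncertainty, so each sample multiplies the number of known digits of $\tau$ by at most a constant.

3. *Exclude resonance.* If $k=1$ or $d\le2$, the sample distributions on a ball away from the stability boundary are dominated by a constant multiple of one Gaussian. Each sample then adds only a constant number of digits.

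## 5 Examples

We apply the results to small balls around the two test systems of Chen et al. (2023).

**Example 1.** Their first system has $A=B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. By Theorem 7, it requires $\Omega(\log(1/\epsilon))$ samples.

**Example 2.** Their second system has $d=4$ and $\operatorname{rank}B=3$. The left kernel of $B$ is spanned by $(46,21,9,-90)$, which is not a left eigenvector of $A$. The system is therefore controllable, and Theorem 6 gives $T_1(\epsilon)\asymp\log\log(1/\epsilon)$.

Thus the larger system is asymptotically exponentially easier.

## 6 Conclusion and Discussion

Under stationary sampling, the uniform stability margin is what makes the sample complexity polynomial. With it, the optimal order is $1/\epsilon$. Without it, the order is doubly logarithmic or nearly logarithmic, depending on the numbers of states and inputs.

Algorithm 1 is model-based and is not a practical method. Its constants are large, and its last probes have costs and mixing times polynomial in $1/\epsilon$. It shows that a model with stationary samples must restrict the margin or charge for these quantities.

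Two questions remain open. One is the factor $\log\log(1/\epsilon)$ in Theorem 7. The other is the case $(d,k)=(3,2)$, where only the general bounds of Theorems 6 and 7 apply.

## A Proof of Main Theorems

### A.1 Upper Bounds

We need an elementary fact about polynomials and a guarantee for one update.

**Lemma 9.** *Let $\mathcal I$ be an arc of the unit circle of length $\asymp\eta$. Suppose $|t(z)|\le C\eta$ and $|t(z)-t(z')|\asymp|z-z'|$ on $\mathcal I$. Then every polynomial $n(t)=\sum_{i\le d}n_it^i$ satisfies*
$$\int_{\mathcal I}|n(t(z))|^2\asymp\eta\sum_i\eta^{2i}|n_i|^2 .$$

**Proposition 10** (One update). *Assume the rank condition of Theorem 6, and let $r$ be small. If $\Delta=\theta-\hat\theta$ and $V$ both belong to $\mathcal B(\hat\theta,r)$ and satisfy (5), then*
$$\Delta-V\in\mathcal B(\hat\theta+V,r^{1+\alpha}).$$

It suffices to prove upper bounds in a small neighborhood of a known $\theta_0\in\Theta$. Indeed, finitely many such neighborhoods cover $\Theta$. By Lemma 2, a constant number of samples under $K_0$ gives any prescribed constant accuracy with probability $7/8$. This identifies a neighborhood containing both $\theta$ and its estimate.

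**Proof of the upper bound in Theorem 6.** Choose the initial sample size so that $\|\theta-\hat\theta\|\le cr_0$ with probability $7/8$. Then $\theta-\hat\theta\in\mathcal B(\hat\theta,r)$, with $f=0$.

Suppose this inclusion holds at the start of a round. By Proposition 4(i), all probes in the round are stabilizing. By part (iii) and Chebyshev's inequality,
$$|\gamma\bar x_{j+2}-(w^\top\Delta\xi)\bar x_j|\le\varsigma^{3/2}r_j\|\bar x_j\|_2$$
except with probability $C\varsigma$. Since $\bar x_j$ is Gaussian, $|\bar x_j|\ge\varsigma^{1/2}\|\bar x_j\|_2$ except with probability $\varsigma^{1/2}$. Together these give the first constraint in (5) for $V=\Delta$. By part (ii) and Lemma 2,
$$\|(\tilde\theta-\theta)\xi\|\le h^{61}\le\varsigma r_{j+1}$$
except with probability $Ch^{15}$. This is the second constraint.

Proposition 10 now preserves the inclusion, except with probability $Cr^{1/120}$. These probabilities sum to at most $1/8$ if the initial $r$ is small.

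Each round uses a constant number of samples, and $\mathcal O(\log\log(1/\epsilon))$ rounds give $r\le c\sqrt\epsilon$. The output is then $\epsilon$-optimal by Lemma 1(a). Every probe has margin at least $r_0/4\ge\epsilon^C$. ∎

**Proof of the upper bound in Theorem 7.** Heymann's lemma (1968) provides $K$ and $g\in\mathbb R^k$ such that $(A_0-B_0K,B_0g)$ is controllable. This condition is open in $g$, so we may let $g$ range over a basis. Choose $d+1$ distinct points $z_*$ on the unit circle, taking $\pm1$ if $d=1$.

For each pair $(g,z_*)$, pole placement gives a smooth path $K(s)=K+g\,a(s)^\top$, for $|s|\le s_0$. Under $\theta_0$, its closed loop has simple eigenvalues at $(1+s)z_*$ and its conjugate, and all other eigenvalues are zero.

Let $\chi$ be the characteristic polynomial of $A_0-B_0K$. At $s=0$, the eigenvector for $z_*$ and its state-action vector are
$$v=\operatorname{adj}(z_*I-A_0+B_0K)B_0g,\qquad (v,-K(0)v)=(v,-Kv+\chi(z_*)g).$$
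By controllability, the entries of $v$ together with $\chi$ form a basis of the polynomials in $z_*$ of degree at most $d$. Hence these state-action vectors span $\mathbb C^{d+k}$. By continuity, they span uniformly when $s_0$ is small, $\theta$ is near $\theta_0$, and $s$ is arbitrary on each path.

For such $\theta$, the spectral radius along a path has derivative in $[1/2,2]$. It equals $1$ at some $s^*$ with $|s^*|\le s_0/2$. For $s<s^*$, simplicity of the dominant eigenvalues gives $\operatorname{Tr}D_{K(s)}\asymp(s^*-s)^{-1}$.

Start at $s=-s_0$. Average $\|x\|^2$ over $n$ samples, and increase $s$ by $c$ divided by this average. By Bernstein's inequality, the average is within a factor $2$ of its mean with probability $1-2e^{-cn}$. On that event, $s^*-s$ is multiplied by a number in $[1/2,1-c']$. Taking $n=C\log\log(1/\epsilon)$ and $C\log(1/\epsilon)$ steps, we reach $0<s^*-s\le\epsilon$ on all paths with probability $15/16$.

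At each final gain, a unit dominant eigenvector satisfies
$$D_{K(s)}\succeq c\sum_{i\ge0}L^ivv^*(L^i)^\top\succeq(c/\epsilon)\,vv^* .$$
Apply Lemma 2 to the real and imaginary parts of the state-action vectors. A constant number of further samples gives $\|\tilde\theta-\theta\|\le c\sqrt\epsilon$ with probability $15/16$. Lemma 1(a) completes the proof. ∎

**Proof of the upper bound in Theorem 8.** Put $\eta=1-\rho$ and $\lambda=1-2\eta$. Use $C\eta^{-2d}$ samples under $K_0$ to obtain $\|\hat\theta-\theta\|\le c\eta^d$ with probability $7/8$. For both signs and each cyclic permutation matrix $\Pi$, query
$$K=\hat B^{-1}(\hat A-\Lambda),\qquad\Lambda=\pm\Pi(\lambda I+N)\Pi^\top .$$
We have $\|(zI-\Lambda)^{-1}\|\le d\eta^{-d}$ for $|z|\ge\rho$. Hence the true closed loop $L$ has spectral radius below $\rho$.

Consider the positive sign and $\Pi=I$; the other cases are symmetric. Let $t=z-\lambda$ and $\mathbf t=(1,t,\dots,t^{d-1})^\top$. On the arc $|\arg z|\le\eta$, we have $\|(zI-L)\mathbf t\|\le C\eta^d$, and so
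$$\|\ell^\top(zI-L)^{-1}\|\ge c\eta^{-d}|\ell^\top\mathbf t| .$$
By (2) and Lemma 9, $D_K\succeq c\eta^{1-2d}e_0e_0^\top$.

The resulting state-action vectors $(e_i,\hat B^{-1}(\pm\lambda I-\hat A)e_i)$ form a uniformly conditioned basis of $\mathbb R^{2d}$. Lemmas 1 and 2 give
$$T_\rho(\epsilon)\le C\big(\eta^{-2d}+\eta^{2d-1}/\epsilon\big).$$
The second term dominates when $\epsilon\le\eta^{4d-1}$. ∎

### A.2 Lower Bounds

Fix an interior point $(A_0,B)$ of $\Theta$, and vary only $A$ in a small neighborhood of $A_0$. Let $\mathbb P_{A,K}$ be the law of one sample. Throughout, $\|K\|\le\bar K$.

**Proposition 11** (Information in one sample). *If $\rho(A-BK)\le1-\eta$ and $|\tau|\le\eta/2$, then*
$$\mathrm{KL}(\mathbb P_{A,K}\,\|\,\mathbb P_{A+\tau I,K})\le C\tau^2\eta^{-\max\{2,\,2d-1\}} .$$

**Proposition 12** (Harnack inequality). *Let $k=1$ or $d\le2$, and write $D(L)$ for the stationary covariance of $L=A-BK$. Suppose that $L+E$ is stable for every real $E$ with $\|E\|<r$. Then*
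$$\|D(L)\|\le Cr^{-2},\qquad D(L+E)\asymp D(L)\quad\text{for }\|E\|\le cr .$$

**Proof of the lower bound in Theorem 8.** Let $\eta=1-\rho$. Choose $\tau=C\sqrt\epsilon\le\eta/2$ so that, by Lemma 1(b), no gain is $\epsilon$-optimal for both $A_0$ and $A_0+\tau I$. Stop the learner just before its first query that violates the margin under $A_0$.

Consider the event that the learner is never stopped and its output is $\epsilon$-optimal for $A_0$. Its probability is at least $3/4$ under $A_0$ and at most $1/4$ under $A_0+\tau I$. Pinsker's inequality, the chain rule, and Proposition 11 give
$$\tfrac12\le CT\epsilon\,\eta^{-\max\{2,\,2d-1\}} .\qquad∎$$

**Proof of the lower bound in Theorem 6.** Let $\ell_0$ be a small power of $2$, and set $\ell_{t+1}=\ell_t^{4d+1}$. Take $A=A_0+\tau I$ with $\tau$ uniform on $[0,\ell_0)$. Let $\tau_t$ be $\tau$ rounded down to a multiple of $\ell_t$.

In a reference experiment, answer query $t=0,\dots,T-1$ using $\tau_{t+1}$ in place of $\tau$. Given $\tau_t$ and the earlier answers, $\tau$ is then uniform on an interval of length $\ell_t$.

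Let $\lambda_i$ be the eigenvalues of $A_0-BK$ for the current query $K$. Each set $\{\tau:|\lambda_i+\tau|<1\}$ is empty or an interval $(\tau_i^-,\tau_i^+)$. In the latter case,
$$1-|\lambda_i+\tau|^2=(\tau-\tau_i^-)(\tau_i^+-\tau).$$
So the stable values of $\tau$ form an interval, possibly empty. With conditional probability at least $1-4\ell_t$, the point $\tau$ is at distance at least $\ell_t^2$ from its endpoints.

On this event, either $\tau$ and $\tau_{t+1}$ both return $\perp$, or $\tau$ has margin at least $\ell_t^4/2$. In the second case, Proposition 11 and Pinsker's inequality bound the total variation between the two answers by $C\ell_{t+1}\ell_t^{-4d}=C\ell_t$. A stepwise coupling therefore makes the real and reference experiments agree, except with probability $C\sum_t\ell_t\le1/4$.

By Lemma 1(b), the output of the reference experiment is $\epsilon$-optimal with probability at most $C\sqrt\epsilon/\ell_T$. This probability must be at least $1/2$. Hence $\ell_0^{(4d+1)^T}\le C\sqrt\epsilon$, which gives the claim. ∎

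**Proof of the lower bound in Theorem 7.** We use the following theorem of Wongkew (1993). The points within distance $s\ell$ of the zero set of a nonzero real polynomial occupy at most a fraction $Cs$ of any cube of side $\ell$. Here $C$ depends only on the degree and the dimension.

Let $A$ be uniform on a small cube $\mathcal C_0\subset\mathbb R^{d\times d}$ around $A_0$. For the gain $K$ of query $t$, define
$$\mathcal V_t=\{A:\det(I-(A-BK)\otimes(A-BK))=0\}.$$
This set contains the boundary of the stable region. Let $\mathcal C_{t+1}$ be the largest dyadic subcube of $\mathcal C_t$ that contains $A$ and whose center $\bar A$ satisfies
$$\operatorname{diam}\mathcal C_{t+1}\le c\operatorname{dist}(\bar A,\mathcal V_t).$$
These cubes partition $\mathcal C_t$ up to a null set. Each is entirely stable or entirely unstable.

On a stable cube, apply Proposition 12 at $\bar A$, with $r=\operatorname{dist}(\bar A,\mathcal V_t)$. Express the sample in the coordinates
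$$(x,\ \zeta,\ x'-\bar Ax-Bu)=(x,\ \zeta,\ (A-\bar A)x+\nu).$$
Since $\mathbb E\|(A-\bar A)x\|^2\le C$, its covariance is dominated by
$$\bar\Sigma=C\operatorname{diag}(D(\bar A-BK),I,I).$$
Its covariance has determinant $\det D(A-BK)\det D_0\ge c\det\bar\Sigma$. Its density is therefore at most $C$ times that of $\mathcal N(0,\bar\Sigma)$.

In a reference experiment, answer from this Gaussian on stable cubes and with $\perp$ on unstable cubes. The real probability of any event is at most $C^T$ times its reference probability. In the reference experiment, $A$ is uniform on $\mathcal C_t$ given the cubes and answers so far.

Let $\ell_t$ be the side of $\mathcal C_t$. If $\ell_{t+1}<\ell_t$, the parent of $\mathcal C_{t+1}$ fails the defining condition, so $\operatorname{dist}(A,\mathcal V_t)\le C\ell_{t+1}$. Wongkew's theorem bounds the conditional probability of $\ell_{t+1}\le s\ell_t$ by $Cs$. It follows that $\mathbb E\,\ell_T^{-1/2}\le C^{T+1}$.

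Apply Lemma 1(b) along each line in the direction $I$. The output is $\epsilon$-optimal on at most a fraction
$$\min\{1,C\sqrt\epsilon/\ell_T\}\le C\epsilon^{1/4}\ell_T^{-1/2}$$
of $\mathcal C_T$. Taking expectations and returning to the real experiment proves the claim. ∎

## B Proof of Propositions

**Proof of Proposition 3.** We first work at $\hat\theta=\theta_0$ and $h=0$. Call a design *valid* if $Z$ and $A$ have disjoint spectra and $S$ is invertible.

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the controllability indices. Rosenbrock's theorem (1970) concerns real monic polynomials with $p_{i+1}\mid p_i$ and total degree $d$. They are the invariant polynomials of some $A-BK$ if
$$\sum_{l\le i}\deg p_l\ge\sum_{l\le i}\kappa_l\qquad\text{for all }i.$$
Since $\operatorname{rank}B\ge2$, we have $\kappa_1\le d-1$. We may therefore take $p_1=(z-1)^{j+2}(z-\lambda)^{d-j-3}$ and $p_2=z-1$, where $\lambda\in(0,1)$ is not an eigenvalue of $A$. This gives one valid design. The first columns of its matrix $S$ are
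$$s_i=\sum_{l\le i}H_lu_{i-l}\quad(i\le j+1),\qquad s_{j+2}=H_0u_{j+2}.$$

We claim that every pair $(\tilde w,\tilde u_0)$ near $(w,u_0)$ with $\tilde w^\top H_0\tilde u_0=0$ comes from a valid design, up to scaling $\tilde w$.

Since $\tilde w^\top H_0u_{j+2}$ is near $1$, we can add small multiples of $u_{j+2}$ to $u_1,\dots,u_{j+1}$ in turn so that $\tilde w^\top\tilde s_i=0$ for $i\le j+1$. Keep column $j+2$ unchanged. Next, $w^\top B\ne0$, because $w^\top(A-BK)=w^\top$ and $A$ is stable. So we can perturb the remaining columns to obtain
$$\tilde w^\top\tilde s_i=\tilde w^\top(A\tilde s_i+B\tilde u_i)=0\qquad(i\ge j+3).$$
The closed loop of the gain $-\tilde U\tilde S^{-1}$ fixes $s_{j+2}$ and preserves $\tilde w^\perp$. On $\tilde w^\perp$ it is block upper triangular, with diagonal blocks $I+N$ and $\tilde Z$ near $Z$. These blocks have disjoint spectra. A change of basis in $\tilde w^\perp$ fixing $\tilde s_0,\dots,\tilde s_{j+1}$ therefore removes the off-diagonal block. This proves the claim.

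In particular, the attainable vectors $u_0$ contain an open set. Suppose $w^\top Xu_0=0$ for every valid design. By the claim, $Xu$ is parallel to $H_0u$ for $u$ in an open set. By polynomial identity, this holds whenever $H_0u\ne0$. If $H_0u$ and $H_0u'$ are independent, considering $u+u'$ shows that their proportionality factors agree. Since $\operatorname{rank}H_0\ge2$, we obtain $X\in\mathbb RH_0$. By finite dimensionality, finitely many designs suffice for this conclusion and for spanning $\mathbb R^k$.

For these fixed designs, $S$ depends smoothly on $(\hat\theta,\Lambda)$. At $h=0$ and nearby $\hat\theta$, the map $X\mapsto(w^\top Xu_0)_{\rm designs}$ still annihilates the corresponding $H_0$, and it remains bounded below on a fixed complement. Passing to $h>0$ changes $w$ by $\mathcal O(\gamma)$. This proves (4). ∎

The next two proofs need an expansion of the true closed loop. Put
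$$p(t)=t^j(t^2+\omega^2),\qquad \mathbf t=(1,t,\dots,t^{j+1},0,\dots,0)^\top .$$

**Lemma 13.** *Let $\Delta\in\mathcal B_0(\hat\theta,r)$, with $f,M$ as in (3). For a probe of level $j$, let $L=\Lambda+S^{-1}\Delta\binom SU$. Then $f_i=\mathcal O(r_{i+1})$, and the following hold.*

*(a) $\Delta\xi=\Delta\Xi_ju_0+\mathcal O(h^{95})$ and $w^\top\Delta\xi=w^\top M_ju_0+\mathcal O(h^{118})$.*

*(b) $(L-\Lambda)e_{j+2}=\mathcal O(h^{60})$.*

*(c) With $z(t)=1-\eta+t+f(t-\eta)$,*
$$(z(t)I-L)\mathbf t=p(t)a(t)-m(t).$$
*Here $a(t)-e_{j+1}$ is a real polynomial of degree at most $d$ with coefficients $\mathcal O(r)$. The real polynomial $m(t)=\sum_{i\le j+1}m_it^i$ satisfies*
$$m_i=\mathcal O(r_j\eta^{j-i})\ \ (i\le j),\qquad m_{j+1}=\mathcal O(h^{60}),\qquad e_{j+2}^\top m_j=w^\top\Delta\xi .$$

**Proof of Proposition 4.** The matrix $L$ in Lemma 13 equals $S^{-1}(A-BK)S$. Below, $o(1)$ refers to $r\to0$.

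*Step 1: reduction to one equation.* Let $\mathcal D=\{z:1-\eta/4\le|z|\le1+\|L\|\}$. The map $z(t)$ has derivative $1+\mathcal O(r)$ on a large fixed disc. Each $z\in\mathcal D$ therefore has a unique preimage $t$ in that disc, and $t$ is real when $z$ is real. Since $f(-\eta)=\mathcal O(r_1+r\eta)=o(\eta)$, we have $|t|\ge\eta/2$ and $|z-1|\le C|t|$ on $\mathcal D$.

Form $\mathcal T(z)$ from $zI-L$ by replacing column $0$ with $a(t)$ and dividing column $j+2$ by $z-1+\gamma$. By Lemma 13, $\mathcal T$ is within $\mathcal O(r+h^{13})$ of a bounded block diagonal matrix. The first block of that matrix has determinant $\pm1$, and its other blocks are $1$ and $zI-Z$.

Hence $\mathcal T^{-1}$ is bounded on $\mathcal D$. Its row $j+2$ is $e_{j+2}^\top+\mathcal O(r+h^{13})$. Its row $0$, denoted $v(z)^\top$, satisfies
$$v(z)^\top e_{j+1}=1+o(1),\qquad\|v(z)-v(1)\|\le C(|t|+h^{13}).$$

Suppose $(zI-L)X=g$ with $\|g\|\le1$. Write $X=\phi\mathbf t+ye_{j+2}+\tilde X$, where $\tilde X_0=\tilde X_{j+2}=0$. Lemma 13(c) gives
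$$p(t)\phi\,e_0+(z-1+\gamma)y\,e_{j+2}+\tilde X=\mathcal T^{-1}(g+m(t)\phi). \tag{6}$$
In particular,
$$(p-v^\top m)\phi=v^\top g. \tag{7}$$

*Step 2: stability.* Define
$$\tilde\omega^2=\omega^2-v(1)^\top m_j=(1+\mathcal O(h^2))\omega^2,\qquad q=t^2+\tilde\omega^2 .$$
The number $\tilde\omega$ is real, so the leading model error changes the frequency but not the damping. Indeed, the points $z_\pm=z(\pm\mathrm i\tilde\omega)$ satisfy $1-|z_\pm|=(1+o(1))\eta$, because $f$ is real and $\omega^2=o(\eta)$.

Also $|t\mp\mathrm i\tilde\omega|\asymp|z-z_\pm|$, and the larger of these two factors is at least $c(|t|+\omega)$. Therefore
$$|q|\ge c\eta(|t|+\omega)\ \text{ on }\mathcal D,\qquad\int\frac{(|t|+\omega)^2}{|q|^2}\le\frac C\eta . \tag{8}$$
Moreover, $|q|\ge c\omega^2$ when $|t|\le\omega/2$. Treating this case and its complement separately, we find
$$\frac{\|m(t)-m_jt^j\|}{|t|^j}\le C\Big(\frac{r_j\eta}{|t|}+h^{60}|t|\Big)\le Ch|q| . \tag{9}$$
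By (8), we also have $|(v(z)-v(1))^\top m_j|\le Ch^{100}(|t|+h^{13})\le Ch|q|$. Consequently,
$$p-v^\top m=(1+\mathcal O(h))\,t^jq\ne0 . \tag{10}$$
If $g=0$, then (7) gives $\phi=0$, and (6) gives $X=0$. Thus $L$ has no eigenvalue in $\mathcal D$, which proves (i).

*Step 3: excitation.* Since $S$ and $S^{-1}$ are bounded, (2) gives
$$\|\ell^\top\bar x\|_2^2\asymp\int\|\ell^\top(zI-L)^{-1}\|^2 .$$
On the arc $|\arg z|\le\eta$, we have $|t|\asymp\eta$ and $\|(zI-L)\mathbf t\|\le C\eta^j\omega^2$. Lemma 9 then yields
$$\|\ell^\top\bar x\|_2^2\ge\frac{c}{\eta^{2j}\omega^4}\int_{|\arg z|\le\eta}|\ell^\top\mathbf t|^2\ge\frac{c\,\eta}{\omega^4}\,\ell_j^2=ch^{-137}\ell_j^2 .$$
This proves (ii), because $(x,u)=\binom SU\bar x+(0,\sigma\zeta)$.

*Step 4: the filter.* Let $|z|=1$ and $\mu=w^\top\Delta\xi=\mathcal O(r_j)$. Equations (6), (7), (9), and (10) give
$$t^j\phi=(1+\mathcal O(h))\frac{v^\top g}{q},\qquad m\phi=m_jt^j\phi+\mathcal O(h),\qquad\|\tilde X\|\le C\Big(1+\frac{r_j}{|q|}\Big).$$
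Thus $X_j=t^j\phi+\tilde X_j$ satisfies $|X_j|\le C/|q|$. For $g=e_{j+1}$, it also satisfies $|X_j|\ge c/(\eta\omega)$ on an arc of length $\eta$ centered at $\arg z_+$. Hence
$$\|\bar x_j\|_2\ge\frac{c}{\omega\sqrt\eta}=ch^{-78.5}. \tag{11}$$

For general $g$, row $j+2$ of (6) gives
$$(z-1+\gamma)y=\mu X_j+\mathcal O\big(1+(r+h^{13})r_j/|q|\big).$$
Using $|z-1+\gamma|\ge\gamma$ and $|z-1|\le C|t|$, we obtain
$$|\gamma y-\mu X_j|\le\frac{C\gamma}{|z-1+\gamma|}+C\Big(r+h^{13}+\frac{|t|}\gamma\Big)\frac{r_j}{|q|}.$$
This bound is uniform over $\|g\|\le1$. Integrating it with (8) gives
$$\|\gamma\bar x_{j+2}-\mu\bar x_j\|_2\le C\Big(\sqrt\gamma+\frac{(r+h^{13})r_j}{\omega\sqrt\eta}+\frac{r_j}{\gamma\sqrt\eta}\Big)\le C(h^2+r)\,r_j\,h^{-78.5}.$$
Since $h^2+r\le2\varsigma^2$, part (iii) follows from (11). ∎

**Proof of Proposition 10.** Put $\Delta^+=\Delta-V\in2\mathcal B(\hat\theta,r)$, and let $f,M$ be as in (3) for $\Delta^+$, with doubled bounds. We write the argument for the positive sign; the other sign is identical.

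*Step 1: smaller coefficients.* Subtract the constraints (5) for $\Delta$ and $V$, and apply Lemma 13(a) to $\Delta^+/2$. By Proposition 3, every level $j$ satisfies
$$\Delta^+\Xi_j=\mathcal O(\varsigma r_{j+1}),\qquad M_j=c_jH_0+\mathcal O(\varsigma r_j),$$
for some scalar $c_j=\mathcal O(r_j)$. Add $\sum_jc_js^j$ to $f$. Since $r_{j-1}\le\varsigma r_j$, the new $M$ satisfies $M_j=\mathcal O(\varsigma r_j)$. Comparing coefficients in $fH=\Delta^+\Xi-M$ then gives $f_j=\mathcal O(\varsigma r_{j+1})$.

*Step 2: smaller norm.* The Brunovský form (1970) provides polynomial solutions of
$$z\,x(z)=\hat Ax(z)+\hat Bu(z)$$
of degree at most $\kappa_1$, whose coefficient vectors together span $\mathbb R^{d+k}$. The rank condition gives $\kappa_1\le d-\operatorname{rank}B+1\le2d-5$.

Suppose $X\Xi_j=0$ for all $j\le d-3$ and both signs. Then each polynomial $X\binom{x(z)}{u(z)}$ vanishes to order $d-2$ at both $1$ and $-1$. It must be zero, so $X=0$. This injectivity is uniform near $\theta_0$ by continuity. Step 1 therefore implies $\|\Delta^+\|\le C\varsigma r$.

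*Step 3: change of center.* Write $\Phi=\mathcal O(r_\bullet)$ if $\Phi$ is analytic and $\mathcal O(r)$ on a disc of fixed radius, and $\Phi_i=\mathcal O(r_i)$ for $i\le d-3$. Define $\mathcal O(r_{\bullet+1})$ in the same way with $r_{i+1}$. Since $r_i$ is nondecreasing, both classes are preserved under multiplication by bounded analytic functions. We have shown
$$\Delta^+\Xi=\varsigma\,\mathcal O(r_{\bullet+1}),\qquad\Delta^+\Xi-fH=\varsigma\,\mathcal O(r_\bullet). \tag{12}$$

Let $H^+,\Xi^+$ correspond to $\hat\theta+V=[\hat A^+\ \hat B^+]$. Write $V\Xi=f^VH+M^V$ as in (3), and put $\psi(s)=s+f^V(s)$. Direct substitution gives
$$((1+\psi)I-\hat A^+)H=\hat B^+-M^V .$$
Hence $H^+\circ\psi-H=\mathcal O(r_\bullet)$. Since $\Delta^+$ and $f$ are $\mathcal O(\varsigma)$, (12) remains true with $H^+\circ\psi$ and $\Xi^+\circ\psi$ in place of $H$ and $\Xi$.

It remains to compose with $\psi^{-1}$, which is analytic on a fixed disc and satisfies $\psi^{-1}(0)=\mathcal O(r_1)$. Re-expansion at this point preserves both classes, because $r_1r_{i+1}\le r_{i+1}^2\le r_i$. Substitution of a bounded series without constant term also preserves them.

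Truncating $f\circ\psi^{-1}$ at degree $d-3$, we conclude that $\Delta^+\in C\varsigma\,\mathcal B(\hat\theta+V,r)$. Finally, $C\varsigma\le r^{1/120}=r_0^\alpha\le r_i^\alpha$ for small $r$. This gives the claimed inclusion. ∎

**Proof of Proposition 11.** Let $L=A-BK$, and let $D(s)$ be the stationary covariance of $L+sI$. By the chain rule, the divergence equals
$$\mathrm{KL}\big(\mathcal N(0,D(0))\,\|\,\mathcal N(0,D(\tau))\big)+\tfrac12\tau^2\operatorname{Tr}(D_0^{-1}D(0)).$$
Let $\lambda_i$ be the eigenvalues of $L$. Cramer's rule, (2), and Hölder's inequality give
$$\|D(0)\|\le C\prod_i\Big(\int|z-\lambda_i|^{-2d}\Big)^{1/d}\le C\eta^{1-2d}.$$
This bounds the second term.

For $|s|\le\eta/2$, write
$$\Phi(z)=\ell^\top((z-s)I-L)^{-1}D_\sigma^{1/2}=n(z)/\chi(z),$$
where $\chi$ is the characteristic polynomial of $L+sI$. On the unit circle, $|\chi'/\chi|\le2d/\eta$. Thus $|\chi|$ varies by a bounded factor on each arc of length $\asymp\eta$. On such an arc $\mathcal I$, Lemma 9 gives $\int_{\mathcal I}\|n'\|^2\le C\eta^{-2}\int_{\mathcal I}\|n\|^2$. Summing over a partition into arcs,
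$$\int\|\Phi'\|^2\le C\eta^{-2}\int\|\Phi\|^2 .$$
Since $\partial_s\Phi=-\Phi'$, we obtain $|\partial_s\log(\ell^\top D(s)\ell)|\le C/\eta$. Every eigenvalue of $D(\tau)^{-1}D(0)$ therefore has logarithm $\mathcal O(|\tau|/\eta)$. The first term is at most $C\tau^2/\eta^2$. ∎

**Proof of Proposition 12.** The hypothesis forces $r\le1$.

*Case $k=1$ or $d=1$.* Let $b=B$ if $k=1$, and $b=1$ otherwise. Define $W=W(L)$ by
$$\operatorname{adj}(zI-L)\,b=W\,(1,z,\dots,z^{d-1})^\top .$$
Then $W$ is polynomial in $L$. Feedback preserves the determinant of the controllability matrix, so $W^{-1}$ is bounded and
$$D_\sigma\asymp\sum_{i<d}L^ibb^\top(L^i)^\top .$$
Both facts persist under perturbations of norm at most $c$. It follows that $D(L)\asymp\sum_{i\ge0}L^ibb^\top(L^i)^\top$.

For a real polynomial $p$ of degree at most $d$, put $p^\#(z)=z^dp(1/z)$. Define its Schur–Cohn matrix by
$$\sum_{i,l<d}\Gamma(p)_{il}\,z^iy^l=\frac{p^\#(z)p^\#(y)-p(z)p(y)}{1-zy}.$$
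The Gohberg–Semencul formula (1972) states that
$$\Gamma(p)^{-1}=\Big[\int z^{i-l}|p|^{-2}\Big]_{i,l<d}\succ0$$
when $p$ has degree $d$ and all its zeros lie in the open unit disc. With $\chi$ the characteristic polynomial of $L$, this gives
$$D(L)\asymp W\,\Gamma(\chi)^{-1}W^\top . \tag{13}$$

The perturbation $-ba^\top$ adds $W^\top a$ to the lower coefficients of $\chi$. After normalizing the leading coefficient, we see that $\chi+\delta$ is stable whenever $\deg\delta\le d$ and the coefficient norm satisfies $\|\delta\|\le c_1r$.

Split $\delta=\delta_++\delta_-$ orthogonally, with $\delta_\pm^\#=\pm\delta_\pm$. The map $\Gamma$ is quadratic and $\Gamma(\delta_\pm)=0$. Hence, for some matrices $X,Y$,
$$\Gamma(\chi+s\delta_++t\delta_-)=\Gamma(\chi)+sX+tY+st\,\Gamma(\delta).$$
This matrix is positive definite on $[-1,1]^2$. Evaluating at the edge midpoints and averaging opposite corners gives
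$$\pm X,\ \pm Y,\ \pm\Gamma(\delta)\preceq\Gamma(\chi).$$
Taking $\delta=c_1rz^d$ yields $\Gamma(\chi)\succeq c_1^2r^2I$, which proves the norm bound. Taking $s=t=1/4$ yields
$$\tfrac7{16}\Gamma(\chi)\preceq\Gamma(\chi+\delta/4)\preceq\tfrac{25}{16}\Gamma(\chi).$$
For $\|E\|\le cr$, this applies to the characteristic polynomial of $L+E$. In addition,
$$\|\Gamma(\chi)^{-1/2}(W(L+E)-W)^\top\ell\|\le\frac{C\|E\|}{r}\|\ell\|\le\tfrac12\|\Gamma(\chi)^{-1/2}W^\top\ell\| .$$
The comparison now follows from (13).

*Case $d=2$.* Use the identity
$$(zI-L)^{-1}=\frac{(z+1)\operatorname{adj}(I-L)+(z-1)\operatorname{adj}(I+L)}{2\chi(z)} .$$
The functions $(z\pm1)/\chi$ are orthogonal on the circle. By the Yule–Walker equations, their squared norms are $2/[(1-\det L)\det(I\mp L)]$. Therefore
$$D(L)\asymp\frac1{1-\det L}\sum_\pm\det(I\pm L)\,(I\pm L)^{-1}(I\pm L)^{-\top}. \tag{14}$$

The hypothesis gives $\sigma_{\min}(I\pm L)\ge r$. It also gives $1-\det L\ge cr$, since $(1+cr)L$ is stable. Each summand in (14) has norm $\sigma_{\max}(I\pm L)/\sigma_{\min}(I\pm L)\le C/r$, which proves the norm bound.

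A perturbation of norm at most $c'r$ changes each scalar factor in (14) by at most a factor $2$. It multiplies each $(I\pm L)^{-1}$ on the right by a matrix within $1/2$ of the identity. This proves the comparison. ∎

## C Proof of Auxiliary Lemmas

**Proof of Lemma 1.** Let $P$ be the stabilizing Riccati solution and $L=A-BK^*$. The derivative of the Riccati equation in $P$ is the invertible map $X\mapsto X-L^\top XL$. Thus $P$ and $K^*$ are smooth in $\theta$. The cost difference identity (Fazel et al. 2018) reads
$$J(K)-J(K^*)=\operatorname{Tr}\big(D_K(K-K^*)^\top(R+B^\top PB)(K-K^*)\big).$$
This gives (a), as in Mania, Tu, and Recht (2019). Since $D_K\succeq D_0$, it also shows that every $\epsilon$-optimal gain lies within $C\sqrt\epsilon$ of $K^*$.

For (b), it now suffices to show that the derivative of $K^*$ along $A+\tau I$ is nonzero. Suppose it vanishes. Differentiating $RK^*=B^\top PL$ and $P=Q+K^{*\top}RK^*+L^\top PL$ gives
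$$B^\top(\dot PL+P)=0,\qquad\dot P=L^\top\dot PL+PL+L^\top P .$$
Take $b\ne0$ in the range of $B$. For $z=\pm1$, let $x=(zI-L)^{-1}b$. Expanding $x^\top\dot Px=(Lx+b)^\top\dot P(Lx+b)$ with these identities gives
$$2z\,x^\top Px=b^\top\dot Pb .$$
The left side is positive for $z=1$ and negative for $z=-1$, which is a contradiction. ∎

**Proof of Lemma 2.** Let $G$ be the pooled Gram matrix. Conditional on the regressors, the expectation equals $\operatorname{Tr}(D_0)\,\xi^\top G^{-1}\xi$. The matrix $G$ dominates the Wishart Gram matrix $G_1$ of the specified gain. If that gain has covariance $\Sigma$, then $\mathbb EG_1^{-1}=\Sigma^{-1}/(T-d-k-1)$. Finally, $\Sigma\succeq\lambda\xi\xi^\top$ implies $\xi^\top\Sigma^{-1}\xi\le1/\lambda$. ∎

**Proof of Lemma 9.** The upper bound is immediate. For the lower bound, divide $\mathcal I$ into $2d+1$ equal pieces. In every other piece, choose a point where $|n|^2$ is at most its mean on that piece. The $d+1$ resulting values of $t/\eta$ are bounded and uniformly separated. Lagrange interpolation then bounds each $\eta^{2i}|n_i|^2$ by $C\eta^{-1}\int_{\mathcal I}|n|^2$. ∎

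**Proof of Lemma 13.** Since $\|H_0\|\ge c$, comparing coefficients in $fH=\Delta\Xi-M$ gives $f_i=\mathcal O(r_{i+1})$ by induction. In particular, $M$ and $\Delta\Xi$ are analytic and $\mathcal O(r)$ on a fixed disc.

Let $S_c,U_c$ be the first $j+2$ columns of $S,U$, and let $I+Y$ be the first block of $\Lambda$. When multiplying by these blocks, we drop the trailing zeros of $\mathbf t$. For an analytic function $\Phi$, put $\Phi[Y]=\sum_i\Phi_iU_cY^i$. This series converges because $\rho(Y)\le2\omega$. The Sylvester equation gives $S_c=H[Y]$, and hence
$$\Delta\begin{pmatrix}S_c\\U_c\end{pmatrix}=(\Delta\Xi)[Y]=S_cf(Y)+M[Y]. \tag{15}$$

By construction,
$$((t-\eta)I-Y)\mathbf t=p(t)e_{j+1}. \tag{16}$$
So $\Phi[Y]\mathbf t$ is the remainder of $\Phi(t-\eta)U_c\mathbf t=\sum_ig_it^i$ modulo $p$. Column $i$ of $\Phi[Y]$ is therefore
$$g_i\quad(i<j),\qquad\sum_{l\ge0}(-\omega^2)^lg_{i+2l}\quad(i=j,j+1).$$

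First take $\Phi=M$. We have $r_{j-l}\le h^{100+66l}\le r_j\eta^l$, together with $M_{j+1}=\mathcal O(h^{60})$ and $M_{j+2}=\mathcal O(h^{36})$. Re-expansion at $-\eta$ gives
$$g_i=\mathcal O(r_j\eta^{j-i})\ \ (i\le j),\qquad g_j=M_ju_0+\mathcal O(h^{118}),$$
$$g_{j+1}=\mathcal O(h^{60}),\qquad g_{j+2}=\mathcal O(h^{36}).$$
Since $\omega^2=h^{98}$, the columns of $M[Y]$ obey the same estimates as $g_0,\dots,g_{j+1}$.

Set $m(t)=S^{-1}M[Y]\mathbf t$. By (16), the difference $f(Y)\mathbf t-f(t-\eta)\mathbf t$ is $p(t)$ times a polynomial with coefficients $\mathcal O(r)$. Together with (15), (16), and $w^\top S_c=0$, this proves (c) and the second part of (a).

Next take $\Phi=\Delta\Xi$. Now $\Phi_i=\mathcal O(h^{100})$ for $i<j$, while $\Phi_j=\mathcal O(h^{60})$ and $\Phi_{j+1}=\mathcal O(h^{36})$. Column $j$ of $\Phi[Y]$ equals
$$\Phi_ju_0+\mathcal O(h^{100}+\eta h^{36}+\omega^2)=\Phi_ju_0+\mathcal O(h^{95}),$$
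which proves the first part of (a).

Finally, column $j+2$ of $\binom SU$ is $\Xi(-\gamma)u_{j+2}$, and
$$\Delta\Xi(-\gamma)=\mathcal O(r_1+r_2\gamma+\gamma^2)=\mathcal O(h^{60}).$$
This proves (b). ∎
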